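\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\certain}{\textup{\textsc{certain}}}
\newcommand{\cert}{\mathrm{Cert}}
\newcommand{\ptime}{\textup{\textsc{PTime}}}
\newcommand{\conp}{\textup{\textsc{coNP}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\num}[1]{\langle #1\rangle}
\newcommand{\zz}{\mathtt{0}}
\newcommand{\oo}{\mathtt{1}}
\newcommand{\fn}[1]{\mathit{#1}}

\title{Four Atoms Make the Classification of\\ Consistent Query Answering Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study certain answers of Boolean conjunctive queries under primary keys.
Padmanabha, Segoufin and Sirangelo classified the queries with two atoms, and
asked for a characterization of all queries that are solved by the greedy
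fixpoint algorithm $\cert_k$ for some $k$. We show that no effective
characterization exists. The property is $\Sigma^0_2$-complete, already for
constant-free queries with four atoms over a single relation, whose arity is not
bounded. For the same class, assuming $\ptime\neq\conp$, tractability is
undecidable and the dichotomy between \ptime{} and \conp-completeness fails.
\end{abstract}

\section{Introduction}

A database violates a primary key when it holds several facts with the same key
value. Keeping one fact for each key value yields a \emph{repair}. In
\emph{consistent query answering}~\cite{ABC} no repair is singled out, and a
Boolean query is \emph{certain} when it holds in all of them. For a fixed
conjunctive query $q$, the resulting decision problem $\certain(q)$ belongs to
\conp.

Work on this problem has been guided by the conjecture that $\certain(q)$ is
always in \ptime{} or \conp-complete. The conjecture is known for
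self-join-free queries~\cite{KW}, path queries~\cite{KOWpath}, rooted tree
queries~\cite{KOWtree} and queries with two atoms~\cite{KP,PSS}. Each of these
theorems comes with a procedure that tells on which side a given query lies.

One algorithm accounts for much of the tractable side. The greedy fixpoint
algorithm $\cert_k$ of Figueira et al.~\cite{FPSS} derives sets of at most $k$
facts that force the query to be true. With $k$ equal to the number of atoms, it
solves the tractable side of the dichotomies for self-join-free queries and for
path queries. It does not solve every tractable query, since two atoms can
already express bipartite matching. Padmanabha, Segoufin and
Sirangelo~\cite{PSS} gave a decidable description of the two-atom queries that
it solves, assuming $\ptime\neq\conp$. They posed the problem of characterizing
its scope among all conjunctive queries.

In this paper we show that this problem has no effective solution, and that the
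classification of queries by their number of atoms cannot be continued beyond
three. The following results hold for constant-free queries with four atoms over
one relation symbol, whose arity depends on the query.
\begin{enumerate}
\item Being solved by $\cert_k$ for some $k$ is a $\Sigma^0_2$-complete
property. So neither success nor failure can always be established by a finite,
checkable witness, such as the tripaths of~\cite{PSS}. Moreover, the least
sufficient $k$ has no computable bound.
\item If $\ptime\neq\conp$, no algorithm separates the queries solved by
$\cert_4$ from the \conp-complete ones.
\item If $\ptime\neq\conp$, some query is neither in \ptime{} nor
\conp-complete.
\item For some query, certainty is definable in least fixpoint logic although no
$\cert_k$ computes it.
\end{enumerate}

All four results come from one translation of counter machines into queries. Two
of the atoms propagate a choice from block to block, along what we call a
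\emph{wire}. The other two have a double use. When they are matched in different
blocks, they read a memory that repairs cannot usefully alter. When they are
matched in the same block, the key constraint makes them test a list of
equalities. A wire can alternate between the two uses and thereby check a
computation.

Certainty for these queries amounts to unit propagation, except at a few
\emph{critical} blocks where both choices have to be tried. A block is critical
only if a wire leaving it checks that the machine outputs a number naming this
block. The machine therefore controls how much case analysis is needed, on all
databases and not only on well-formed ones.

\paragraph*{Related work}
The closest works are~\cite{FPSS,PSS}. The first proves, without complexity
assumptions, that $\cert_k$ fails on the matching query and on the hard
self-join-free and path queries. Our lower bound for $\cert_k$ is the usual
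pebble argument for the pigeonhole principle, see~\cite{AD}.

Fontaine~\cite{Fontaine} showed that a dichotomy for unions of conjunctive
queries would imply the dichotomy for conservative constraint satisfaction
problems. Lutz and Wolter~\cite{LW} developed this connection. For finite-domain
constraint satisfaction, solvability by local consistency is
decidable~\cite{BK} and the hierarchy of relational widths
collapses~\cite{Barto}. Our results show that neither property carries over to
$\cert_k$.

Several of our ingredients are known. Two atoms that assert the same dependency
behave like a consistent relation. This underlies the consistent edges of
Koutris and Suciu~\cite{KS}, and Hannula~\cite{Hannula} uses it to encode
Boolean gates. Simulating a whole program by one rule is familiar from
Datalog~\cite{GP}. We obtain intermediate complexity by delayed
diagonalization~\cite{Ladner,Schoning}. Encoding machines in order to rule out a
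dichotomy is an idea used by Feder and Vardi~\cite{FV}.

\section{Preliminaries}

The schema has one relation symbol $R$, and an initial segment of its positions
is the primary key. A \textbf{fact} is $R$ applied to a tuple of elements. An
\textbf{atom} is $R$ applied to a tuple of variables. We write $a\sim b$ when
the facts $a$ and $b$ have the same key. A \textbf{database} is a finite set of
facts, and its \textbf{blocks} are its $\sim$-classes. A set of facts is
\textbf{consistent} if no two of its members have the same key. A
\textbf{repair} consists of one fact from each block.

A \textbf{query} $q$ is an existentially closed conjunction of atoms. The arity
and the key of $R$ are given with the query. A \textbf{valuation} maps its
variables to elements, and a fact \textbf{matches} an atom if it is the image of
that atom under some valuation. The problem $\certain(q)$ asks whether all
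repairs of a database $D$ satisfy $q$. When they do, we call $D$ certain. All
complexity statements concern data complexity.

We recall the greedy fixpoint algorithm~\cite{FPSS,PSS}. A \textbf{$k$-set} is a
consistent subset of $D$ with at most $k$ facts. Let $\Delta_k(q,D)$ be the
least family of $k$-sets that contains those satisfying $q$ and is closed under
the following rule:
\begin{quote}
add a $k$-set $S$ if there is a block such that, for each fact $a$ of this
block, some subset of $S\cup\{a\}$ is already in the family.
\end{quote}
The algorithm $\cert_k(q)$ accepts $D$ if $\emptyset\in\Delta_k(q,D)$. It runs
in polynomial time and accepts only certain databases. The family
$\Delta_k(q,D)$ can only grow when $k$ increases or when whole new blocks are
added to $D$. We say that $\cert_k$ \textbf{solves} $q$ if it accepts every
certain database.

We prove the following theorems.

\begin{theorem}\label{thm:sigma}
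The set of four-atom queries solved by $\cert_k$ for some $k$ is
$\Sigma^0_2$-complete. No computable function of the query bounds the least such
$k$.
\end{theorem}

\begin{theorem}\label{thm:halt}
From a Turing machine one can compute a four-atom query $q$ such that $\cert_4$
solves $q$ if the machine does not halt, and $\certain(q)$ is \conp-complete if
it halts. Hence, if $\ptime\neq\conp$, both membership in \ptime{} and
\conp-completeness are undecidable for four-atom queries.
\end{theorem}

\begin{theorem}\label{thm:ladner}
If $\ptime\neq\conp$, there is a four-atom query $q$ such that $\certain(q)$ is
neither in \ptime{} nor \conp-hard, even under polynomial-time Turing
reductions.
\end{theorem}

\begin{theorem}\label{thm:lfp}
There is a four-atom query $q$ such that $\certain(q)$ is definable in least
fixpoint logic, without a built-in order, and no $\cert_k$ solves $q$.
\end{theorem}

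\section{From machines to queries}

A \textbf{counter machine} $\M$ has finitely many states, among them an initial
state and an emitting state, and finitely many counters. Its transition function
receives the current state and is told which counters are zero. It returns the
next state and, for each counter, one of the actions keep, increment and
decrement. Decrementing zero gives zero. The machine starts with all counters at
zero and runs forever. Such machines can compute all partial recursive
functions as subroutines~\cite{Minsky}.

The machine \textbf{emits} $i$ when it is in the emitting state, its first
counter is $i$, and its other counters are zero. Let $I(\M)$ be the set of
emitted numbers, and let $\gamma(n)=|I(\M)\cap[0,n]|$.

\begin{theorem}\label{thm:sim}
From a counter machine $\M$ one can compute a four-atom query $q_\M$ with the
following properties.
\begin{enumerate}
\item[(a)] On databases with $n$ facts, $\cert_k(q_\M)$ is correct for every
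$k\geq\gamma(n)+4$.
\item[(b)] From a database with $n$ facts one can compute in polynomial time a
list of Boolean circuits, each with at most $\gamma(n)$ inputs, such that the
database is certain iff one of the circuits is unsatisfiable.
\item[(c)] Suppose that $\M$ emits $s$ distinct numbers within $\tau$
transitions. From a CNF formula $\psi$ with at most $s$ variables one can
compute, in time polynomial in $|\psi|+\tau$, a database that is certain iff
$\psi$ is unsatisfiable.
\item[(d)] If $|I(\M)|\geq(2k+2)(2k+3)$, then $\cert_k$ does not solve $q_\M$.
\end{enumerate}
\end{theorem}

The rest of the paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:rounds} expresses a transition of $\M$ by equalities and
memory reads.
\item Section~\ref{sec:query} defines $q_\M$.
\item Section~\ref{sec:upper} proves the upper bounds (a) and (b).
\item Section~\ref{sec:lower} proves the lower bounds (c) and (d).
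\item Section~\ref{sec:main} obtains the four main theorems by choosing $\M$.
\end{itemize}

\section{Transitions as rounds}\label{sec:rounds}

Fix $\M$. We code its states by bit strings of equal length, with $\bar 0$ for
the initial state. We code keep, increment and decrement by $00$, $01$ and $10$.
A configuration is written $\bar s=(u,\bar b,\bar c)$, where $u=1$, the tuple
$\bar b$ codes the state, and $\bar c$ lists the counters.

We use function symbols $\fn{succ}$, $\fn{pred}$, $\fn{zero}$ and $\fn{sel}$,
and one symbol $\delta$ for each output bit of the transition function. Let
$\bar s=(u,\bar b,\bar c)$ and $\bar s'=(u,\bar b',\bar c')$ be tuples of
variables that share only $u$. The formula $\Theta(\bar s,\bar s')$ is the
conjunction of the following equations, with all other variables quantified
existentially.
\begin{enumerate}
\item $\fn{zero}(0)=u$ and $\fn{pred}(0)=0$.
\item For each counter $j$:
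\[
\fn{succ}(c_j)=c_j^+,\quad \fn{pred}(c_j^+)=c_j,\quad \fn{zero}(c_j^+)=0,\quad
\fn{pred}(c_j)=c_j^-,\quad \fn{zero}(c_j)=e_j .
\]
\item For each symbol $\delta$: all rows of its truth table, with $u$ written
for $1$, and the equation $\delta(\bar b,\bar e)=o$. Here $o$ is the variable
for that output bit. It is a component of $\bar b'$ or one of the two action
bits $\alpha_j,\beta_j$ of a counter.
\item For each counter $j$, writing $\bar d_j$ for $(c_j,c_j^+,c_j^-)$:
\[
\fn{sel}(0,0,\bar d_j)=c_j,\quad \fn{sel}(0,u,\bar d_j)=c_j^+,\quad
\fn{sel}(u,0,\bar d_j)=c_j^-,\quad \fn{sel}(\alpha_j,\beta_j,\bar d_j)=c'_j .
\]
\end{enumerate}
Under the intended interpretation over $\mathbb N$, the formula $\Theta$ holds
between consecutive configurations. The next lemma says that no other
interpretation produces a wrong computation. We write $\num i$ for
$\fn{succ}^i(0)$.

\begin{lemma}\label{lem:run}
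Interpret the symbols by partial functions on a set with two distinct elements
$0$ and $1$. Let $\bar s_0=(1,\bar 0,\bar 0)$, and suppose that
$\Theta(\bar s_{j-1},\bar s_j)$ holds for $1\leq j\leq J$. Then $\bar s_J$ is
the configuration of $\M$ after $J$ transitions, with each counter value $i$
replaced by $\num i$. If $i^*$ is the largest counter value reached so far, then
$\num 0,\dots,\num{i^*}$ are defined and pairwise distinct.
\end{lemma}

\begin{proof}
We use induction on $J$. We also maintain that
$\fn{pred}(\num i)=\num{i-1}$ and $\fn{zero}(\num i)=0$ for
$1\leq i\leq i^*$. Consider one more transition. By this invariant and~(1), the
values $e_j$ and $c_j^-$ are correct. By~(2), the value $c_j^+$ is the next
numeral, and it satisfies the invariant. The arguments of
$\delta(\bar b,\bar e)$ form a row of the truth table, so~(3) gives the correct
state and actions. Then~(4) gives the correct counters.

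Suppose that $\num i=\num{i'}$ with $i<i'\leq i^*$. Applying $\fn{pred}$ $i$
times gives $\num 0=\num{i'-i}$. But $\fn{zero}$ takes the values $1$ and $0$ on
these two elements.
\end{proof}

We store all the functions in one table. Give the symbols distinct nonzero bit
strings of equal length as codes. The \textbf{address} of a term $g(\bar y)$ is
the tuple $(0,0,\mathrm{code}(g),\bar y,\bar 0)$, padded to a common length
$m\geq 3$. More generally, any $m$-tuple is called an address. A \textbf{memory}
is a partial function $h$ from addresses to elements, and so it interprets the
symbols. Writing $u$ for $1$ in the codes, $\Theta$ becomes a list
\[
h(\bar a_1)=v_1,\ \dots,\ h(\bar a_{L-1})=v_{L-1}\qquad(L\geq2)
\]
in which every entry is a variable or $0$.

A \textbf{record} consists of an address, a value and a tuple of the length of a
configuration. It is \textbf{blank} if all its entries are $0$. A \textbf{round}
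is a sequence of $L+1$ records obtained from
\[
(\bar 0,0,\bar s),\ (\bar a_1,v_1,\bar 0),\ \dots,\
(\bar a_{L-1},v_{L-1},\bar 0),\ (\bar 0,0,\bar s')
\]
by substituting arbitrary elements for the variables, including $u$. Three
properties follow directly from this definition.
\begin{itemize}
\item Being a round is a conjunction of equalities, each between two entries or
between an entry and $0$.
\item A sequence of $L+1$ blank records is a round.
\item Suppose that $u=1$ in a round, and that $h$ maps the address of each of
its $L-1$ inner records to the value of that record. Then
$\Theta(\bar s,\bar s')$ holds under $h$.
\end{itemize}

\section{The four-atom query}\label{sec:query}

Let $N=3L$. For an integer $t$, put $\varphi(t)=0$ if $t\equiv0$ or
$t\equiv-1\pmod N$, and $\varphi(t)=1$ otherwise.

The query uses variables $\zz,\oo,x,z,z'$, \textbf{flag} variables
$f_0,\dots,f_{N-1}$, and records $y_0,\dots,y_{N+1}$ made of further distinct
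variables. The variables $\zz$ and $\oo$ play the role of constants. We write
$f$ for $f_0$. We write $\bar a=(a_1,\dots,a_m)$ and $v$ for the address and the
value of $y_0$. Let
\[
X=(y_1,y_4,\dots,y_{N+1}),\qquad Y=(y_2,y_5,\dots,y_{N-1}).
\]
Choose tuples $\bar\ell$ and $\bar r$, made of $\zz$ and of variables of $X$ and
$Y$, such that $\bar\ell=\bar r$ expresses that $X$ is a round and all records
of $Y$ are blank.

A \textbf{window} consists of $N$ flags and of $N+1$ records, at positions
$0,\dots,N$. We use four windows. The first two are
\[
W=(f_0,\dots,f_{N-1};\,y_0,\dots,y_N),\qquad
W'=(f_1,\dots,f_{N-1},f_0;\,y_1,\dots,y_{N+1}).
\]
In the other two, $0$ is written as $\zz$ and $1$ is written as $f$.
\begin{itemize}
\item $\fn{start}(f,x)$ has flags $\varphi(2),\dots,\varphi(N+1)$. Its record at
position $1$ has $x$ as its first counter. Its record at position $N-2$ holds
the initial configuration $(1,\bar0,\bar0)$. All other entries of its records
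are $0$.
\item $\fn{end}(f,x)$ has flags $\varphi(-1),\dots,\varphi(N-2)$. Its record at
position $1$ holds the configuration with the emitting state and counters
$(x,0,\dots,0)$. All other entries of its records are $0$.
\end{itemize}
The occurrence of $x$ in $\fn{start}$ serves only to ensure that
$\fn{start}(\zz,x)=\fn{end}(\zz,x)$.

The query $q=q_\M$ is $A\wedge B\wedge P\wedge Q$, where the arguments of the
four $R$-atoms are as follows. The first five columns form the key.
\[
\begin{array}{c|ccccc|c}
 &\text{part}&\text{tag}&\text{address}&\text{sample}&\text{window}&
 \text{non-key positions}\\ \hline
A&\zz,\oo&\oo,\oo,z&\oo,z,x,\bar\zz&\bar\zz&W&\oo,\zz,\zz,\bar\zz\\
B&\zz,\oo&\oo,z',\oo&z',\oo,x,\bar\zz&\bar\zz&W'&\zz,\zz,\zz,\bar\zz\\
P&\zz,\oo&f,f,\zz&\bar a&X,Y&\fn{start}(f,a_3)&\zz,v,\zz,\bar\ell\\
Q&\zz,\oo&f,\zz,f&\bar a&X,Y&\fn{end}(f,a_3)&f,\zz,v,\bar r
\end{array}
\]

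A \textbf{part} of a database is the set of its facts with a given pair of first
two entries. Blocks and matches of $q$ stay within a part. So a database is
certain iff one of its parts is. When discussing a part or a valuation, we write
$0$ and $1$ for the values of $\zz$ and $\oo$. These two elements may be equal.

An \textbf{$A$-fact} is a fact matching $A$, and a \textbf{$B$-fact} is a fact
matching $B$. The value of $x$ in such a fact is its \textbf{label}. A
\textbf{$P$-fact} is a fact $\nu(P)$ with $\nu(f)\neq0$, and a
\textbf{$Q$-fact} is a fact $\nu(Q)$ with $\nu(f)\neq0$.

\begin{lemma}\label{lem:basic}
Let $\nu$ be a valuation.
\begin{enumerate}
\item A block contains at most one $A$-fact and at most one $B$-fact.
\item If $\nu(f)=0$, then $\nu(P)\sim\nu(Q)$. These two facts are equal iff
$\nu(v)=0$, $\nu(X)$ is a round and $\nu(Y)$ is blank.
\item If $\nu(f)\neq0$, then $\nu(P)$ matches only $P$ and $\nu(Q)$ matches only
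$Q$. The two facts determine each other, and so do their keys. Each is
determined by its key and $\nu(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items (1) and (2) and the last two sentences of (3) can be read from the table.
Let $\nu(f)\neq0$. The tags show that $\nu(P)$ does not match $Q$ and that
$\nu(Q)$ does not match $P$. If either fact matches $A$ or $B$, the first tag
entry gives $1=\nu(f)\neq0$. Then the tag of $\nu(P)$ excludes $B$, and its
first non-key entry excludes $A$. Likewise the tag of $\nu(Q)$ excludes $A$, and
its first non-key entry excludes $B$.
\end{proof}

A \textbf{step} of a database is a valuation that maps the four atoms to a
consistent set of its facts. A repair satisfies $q$ iff it contains the facts of
some step. A step $\nu$ is a \textbf{test} if $\nu(f)=0$, and a \textbf{lookup}
otherwise. A test satisfies the equalities of Lemma~\ref{lem:basic}(2). A
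\textbf{wire} is a nonempty sequence of steps in which the $B$-fact of each step
has the same key as the $A$-fact of the next one. It leads from the block of its
first $A$-fact to the block of its last $B$-fact.

Along a wire the label is preserved, the flags rotate, and the window slides
over a sequence of records. A lookup reads the first record of the window. Two
lookups of the same address are guaranteed to use the same block only if they
also agree on $f$, $X$ and $Y$. For this reason the rounds will occupy every
third record, and the records in between will be blank. The two consecutive
zeros of $\varphi$ provide the two tests per round that enforce this.

\section{Critical blocks and the greedy fixpoint algorithm}\label{sec:upper}

In this section we prove parts (a) and (b) of Theorem~\ref{thm:sim}.

\subsection{Cleaning the database}

A \textbf{cleaning pass} simultaneously deletes the following blocks:
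\begin{enumerate}
\item[(C1)] every block with a fact that occurs in no step;
\item[(C2)] the blocks of $\nu(P)$ and $\nu(Q)$, whenever $\nu$ and $\nu'$ are
lookups with $\nu(P)\sim\nu'(P)$ and $\nu(v)\neq\nu'(v)$.
\end{enumerate}
A database is \textbf{clean} if a pass deletes nothing. Repeated passes produce
a clean database in polynomial time.

\begin{lemma}\label{lem:clean}
A cleaning pass does not change whether the database is certain.
\end{lemma}

\begin{proof}
A repair falsifying $q$ still falsifies it when restricted to the remaining
blocks. Conversely, take a falsifying repair of the remaining blocks. The pairs
of blocks deleted by (C2) are pairwise disjoint, by Lemma~\ref{lem:basic}(3).
For each pair, fix witnesses $\nu,\nu'$ and add $\nu(P)$ and $\nu'(Q)$. For
every other deleted block, add a fact that occurs in no step.

By the same lemma, a step using $\nu(P)$ also uses $\nu(Q)$, and a step using
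$\nu'(Q)$ also uses $\nu'(P)$. Neither $\nu(Q)$ nor $\nu'(P)$ was added. So the
extended repair falsifies $q$.
\end{proof}

From now on, $D$ is one part of a clean database and has at most $n$ facts.

\begin{lemma}\label{lem:blocks}
If $0=1$, all blocks of $D$ are singletons. If $0\neq1$, a block that is not a
singleton has exactly two facts. It is of type $AB$ (an $A$-fact and a
$B$-fact), of type $AP$, or of type $BQ$. In either case, the fact
$\nu(P)=\nu(Q)$ of a test is alone in its block.
\end{lemma}

\begin{proof}
By (C1), every fact occurs in a step. Consider a block whose first tag entry is
$0$. If $\nu$ is a test with $\nu(P)$ in this block, then $\nu(P)$ has non-key
entries $(0,0,0,\nu(\bar\ell))$, and these are determined by the sample column.
The block can contain an $A$-fact or a $B$-fact only if $0=1$ and its sample is
zero. In that case all its facts have only zeros as non-key entries. So the
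block is a singleton.

Now consider a block whose first tag entry is not $0$. By (C2) and
Lemma~\ref{lem:basic}, it contains at most one fact of each of the four kinds.
The tags prevent it from containing both a $P$-fact and a $Q$-fact. If $0=1$, it
contains no $A$-fact or $B$-fact. If $0\neq1$, the tags also exclude the
combinations $AQ$ and $BP$.
\end{proof}

\subsection{Counting the critical blocks}

A block is \textbf{critical} if it is of type $AP$ and some wire leads from it
to a block of type $BQ$. The critical blocks can be found in polynomial time by
graph reachability. There are none if $0=1$.

If $0\neq1$, define the \textbf{memory of $D$} by $h(\nu(\bar a))=\nu(v)$, for
all lookups $\nu$ such that $\nu(f)=1$ and both $\nu(X)$ and $\nu(Y)$ are blank.
This is well defined by (C2), and $h$ has at most $n$ entries. Numerals $\num i$
now refer to $h$.

\begin{lemma}\label{lem:critical}
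A critical block is determined by its label. This label is $\num i$ for some
$i\in I(\M)$ such that $i\leq n$ and $\num0,\dots,\num i$ are distinct. Hence
$D$ has at most $\gamma(n)$ critical blocks.
\end{lemma}

\begin{proof}
Let $\nu_2,\dots,\nu_{T-1}$ be a wire witnessing that the block is critical, and
let $\xi$ be its label. The key of the first block is the key of an $A$-fact and
of a $P$-fact. Comparing the two rows of the table shows that it has tag
$(1,1,0)$, address $(1,0,\xi,\bar0)$, sample zero and window
$\fn{start}(1,\xi)$. So $\xi$ determines this key. In the same way, the last
block has window $\fn{end}(1,\xi)$.

Consecutive windows overlap. So there are records $\rho_2,\dots,\rho_{T+N}$ with
$\nu_t(y_i)=\rho_{t+i}$, and we have $\nu_t(f_i)=\varphi(t+i)$. The last window
gives $\varphi(T)=\varphi(T+1)=0$. Thus $T=N(J+1)-1$ for some $J\geq0$.

For $1\leq j\leq J$, the steps $\nu_{Nj-1}$ and $\nu_{Nj}$ are tests. The first
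of them shows that
\begin{equation}\label{eq:round}
(\rho_{Nj},\rho_{Nj+3},\dots,\rho_{Nj+N})
\end{equation}
is a round, and that $\rho_{Nj+1},\rho_{Nj+4},\dots,\rho_{Nj+N-2}$ are blank.
The second shows that $\rho_{Nj+2},\rho_{Nj+5},\dots,\rho_{Nj+N-1}$ are blank.
The first window covers the indices below $N$, and the last window covers those
above $N(J+1)$. Altogether, $\rho_t$ is blank whenever $3\nmid t$.

Let $\rho_t$ be an inner record of~\eqref{eq:round}. Then $3\mid t$, $t<T$ and
$\varphi(t)=1$. So $\nu_t$ is a lookup with $\nu_t(f)=1$, and $\nu_t(X)$ and
$\nu_t(Y)$ are blank. Therefore $h$ maps the address of $\rho_t$ to its value.

The record $\rho_N$ holds the initial configuration. Rounds preserve $u$, so
$u=1$ in all of them. Hence $\Theta$ holds under $h$ between consecutive
configurations among those held by $\rho_N,\rho_{2N},\dots,\rho_{N(J+1)}$. The
last of these records is $\rho_{T+1}$, which has the emitting state and counters
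$(\xi,0,\dots,0)$. By Lemma~\ref{lem:run}, after $J$ transitions $\M$ emits a
number $i$ such that $\xi=\num i$ and $\num0,\dots,\num i$ are distinct.
Finally, $h$ has an entry for $\fn{succ}(\num j)$ for each $j<i$, so $i\leq n$.
\end{proof}

\subsection{Propagation}

A \textbf{choice} $C$ consists of one fact from each critical block. Let $D_C$
be obtained from $D$ by removing the other fact of each critical block. We
define the \textbf{forced} and the \textbf{dead} facts of $D_C$ by simultaneous
induction:
\begin{itemize}
\item a fact is forced if all other facts of its block in $D_C$ are dead;
\item a fact is dead if it occurs in a step of $D_C$ whose other facts are all
forced.
\end{itemize}
The choice $C$ has a \textbf{conflict} if all facts of some block of $D_C$ are
dead. This can be tested in polynomial time.

\begin{lemma}\label{lem:prop}
If $C$ has a conflict, then $C\in\Delta_k(q,D)$ for all $k\geq|C|+4$. If $C$ has
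no conflict, then some repair of $D$ falsifies $q$.
\end{lemma}

\begin{proof}
Write $\Delta$ for $\Delta_k(q,D)$. We show by induction that
$C\cup\{a\}\in\Delta$ for every dead fact $a$. Let $S$ be the set of facts of
the step that makes $a$ dead. Then $C\cup S$ is a $k$-set satisfying $q$, so it
is in $\Delta$. We remove the facts $b\in S\setminus(C\cup\{a\})$ one at a time.
Such a fact $b$ is forced, and its block is not critical. Every other fact $b'$
of this block was declared dead earlier, so $C\cup\{b'\}\in\Delta$. The rule
defining $\Delta$, applied to this block, therefore removes $b$. This proves the
claim.

Now take a block whose facts are all dead. If it is critical, its only fact in
$D_C$ belongs to $C$, and the claim gives $C\in\Delta$. Otherwise one more
application of the rule gives $C\in\Delta$.

Suppose next that there is no conflict. Call a block of $D_C$ \emph{open} if it
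has no forced fact. An open block has two facts and neither is dead. In
particular it is not critical. Every other block has exactly one forced fact,
and this fact is not dead. Call a block \emph{reached} if a wire of $D$ leads to
it from an open block of type $AP$. Define a repair by selecting
\begin{itemize}
\item the forced fact in each block that is not open;
\item the $A$-fact in each open block of type $AP$;
\item the $B$-fact in each open block of type $BQ$;
\item in each open block of type $AB$, the $A$-fact if the block is reached and
the $B$-fact otherwise.
\end{itemize}
No selected fact is dead.

Assume that this repair contains the facts of a step $\nu$. No $P$-fact or
$Q$-fact is selected in an open block. Together with Lemma~\ref{lem:blocks},
this shows that $\nu(P)$ and $\nu(Q)$ are forced. If one of $\nu(A)$ and
$\nu(B)$ were forced, the other would be dead. So both lie in open blocks.

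The block of $\nu(A)$ is then of type $AP$ or reached. Hence the block of
$\nu(B)$ is reached. Since $\nu(B)$ was selected, its block is of type $BQ$. A
wire thus leads from an open block of type $AP$ to a block of type $BQ$. This
makes an open block critical, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(a) and (b)]
Clean the input and consider one of its parts $D$. Let $k\geq\gamma(n)+4$. If
some choice has no conflict, then $D$ is not certain. If every choice has a
conflict, then Lemmas~\ref{lem:critical} and~\ref{lem:prop} put every choice in
$\Delta_k(q,D)$. Applying the rule to the critical blocks one after the other
gives $\emptyset\in\Delta_k(q,D)$. Therefore
\begin{equation}\label{eq:criterion}
D\text{ is certain}\iff\text{every choice has a conflict}\iff
\emptyset\in\Delta_k(q,D).
\end{equation}
Each such $D$ is a union of blocks of the input. By Lemma~\ref{lem:clean}, the
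input is certain iff some such $D$ is. This proves (a). For (b), build for each
part a circuit that has one input per critical block and outputs $1$ iff the
corresponding choice has no conflict.
\end{proof}

\section{Emitted numbers and lower bounds}\label{sec:lower}

In this section we prove parts (c) and (d) of Theorem~\ref{thm:sim}. Each
emitted number will provide one propositional variable.

Let $\psi$ be a CNF formula. We name its variables $p_i$, where the indices $i$
are numbers emitted within $\tau$ transitions. We may assume that each clause is
nonempty and repeats no literal. All elements will be natural numbers, and
$\zz,\oo$ will be mapped to the numbers $0,1$. Give the literals the addresses
\[
\fn{adr}(p_i)=(1,0,i,\bar0),\qquad \fn{adr}(\neg p_i)=(0,1,i,\bar0).
\]
Let $H$ be the total memory that gives the function symbols their intended
meaning and is $0$ everywhere else. In particular, $H$ is $0$ on the zero
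address and on the addresses of literals.

A valuation $\nu$ is \textbf{faithful} if $\nu(v)=H(\nu(\bar a))$, and either
$\nu(f)=1$, or $\nu(f)=0$ and $\nu(P)=\nu(Q)$.

\paragraph{The database.}
The database $D_\psi$ has three kinds of components.

\emph{Literals.} For each literal $\lambda$ over the variables of $\psi$, it
contains the images $P_\lambda$ and $Q_\lambda$ of $P$ and $Q$ obtained with
$f=1$, $\bar a=\fn{adr}(\lambda)$, $v=0$ and blank $X,Y$.

\emph{Variables.} Suppose that $i$ is emitted after $J\leq\tau$ transitions, and
put $T=N(J+1)-1$. Define records $\rho_2,\dots,\rho_{T+N}$ as follows. The
records $\rho_2,\dots,\rho_{N+2}$ are those of $\fn{start}(1,i)$. For
$1\leq j\leq J$, the sequence~\eqref{eq:round} is the round describing the
$j$-th transition of $\M$. All other records are blank. For $2\leq t<T$, define
$\nu_t$ by
\[
\nu_t(x)=i,\qquad \nu_t(f_j)=\varphi(t+j),\qquad \nu_t(y_j)=\rho_{t+j},
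\]
and by $\nu_t(z)=\nu_t(z')=1$, except that $\nu_2(z)=0$ and $\nu_{T-1}(z')=0$.
We add the four facts of each $\nu_t$.

These valuations are faithful. Indeed, every record agrees with $H$. If
$t=Nj-1$, then $\nu_t(X)$ is the round~\eqref{eq:round}. If $t=Nj$, it is the
blank round. In both cases $\nu_t(Y)$ is blank and $\nu_t(v)=0$. The first
window is $\fn{start}(1,i)$ and the last is $\fn{end}(1,i)$, so
\[
\nu_2(A)\sim P_{p_i},\qquad \nu_{T-1}(B)\sim Q_{\neg p_i}.
\]

\emph{Clauses.} Give each clause $\lambda_1\vee\dots\vee\lambda_w$ a label that
differs from all other labels. Let
$\rho_{3j}=(\fn{adr}(\neg\lambda_j),0,\bar0)$ for $1\leq j\leq w$, and let all
other records be blank. For $3\leq t\leq3w$, let $\nu_t$ map $x$ to the label,
each $y_j$ to $\rho_{t+j}$, and $z$, $z'$ and all flags to $1$. These valuations
are faithful, and we add their facts. Note that $\nu_{3j}$ uses
$P_{\neg\lambda_j}$ and $Q_{\neg\lambda_j}$.

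\medskip
The construction takes time polynomial in $|\psi|+\tau$. By faithfulness, two of
the images of $P$ or $Q$ that have the same key are equal. So the only blocks
with two facts are of type $AB$, or are one of
\[
\{\nu_2(A),P_{p_i}\},\qquad\{\nu_{T-1}(B),Q_{\neg p_i}\}.
\]
A block containing an $A$-fact or a $B$-fact is \textbf{owned} by the variable
or clause with that label. All other blocks are singletons.

The blocks owned by a clause can be indexed by $t=3,\dots,3w+1$, where block $t$
has a window beginning with $\rho_t$. The first $N$ records of this window
determine $t$. They are all blank if $t=3w+1$. Otherwise the first non-blank
record and its position identify $t$. Hence these blocks are distinct, the first
contains only an $A$-fact, and the last contains only a $B$-fact. It also
follows that the $\nu_t$ are the only steps with the label of this clause.

\paragraph{Settings.}
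A \textbf{setting} of a variable or clause selects one fact in each block that
it owns. We use the following settings.
\begin{itemize}
\item Setting $p_i$ to true selects $P_{p_i}$, and the $B$-fact in all its other
blocks.
\item Setting $p_i$ to false selects $Q_{\neg p_i}$, and the $A$-fact in all its
other blocks.
\item Setting a clause to its literal $\lambda_j$ selects the $A$-fact in the
blocks $t\leq3j$ and the $B$-fact in the blocks $t>3j$.
\end{itemize}

\begin{lemma}\label{lem:setting}
Set some of the variables. Set some of the clauses, each to a literal made true
by this partial assignment. The selected facts, together with the facts of all
blocks that are not owned, do not satisfy $q$.
\end{lemma}

\begin{proof}
A step needs an $A$-fact and a $B$-fact with the same label. The setting of a
variable never contains both. The only step whose $A$-fact and $B$-fact are
selected by setting a clause to $\lambda_j$ is $\nu_{3j}$. It needs both
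$P_{\neg\lambda_j}$ and $Q_{\neg\lambda_j}$. Since $\lambda_j$ was made true,
one of these two facts is not selected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(c)]
If $\psi$ is satisfiable, we can set all variables and all clauses.
Lemma~\ref{lem:setting} then gives a falsifying repair.

Conversely, let $r$ be a falsifying repair. Call a literal $\lambda$
\emph{visible} if $P_\lambda,Q_\lambda\in r$. Suppose that $p_i$ is not visible,
and consider the valuations $\nu_t$ of this variable. Since $Q_{p_i}$ is alone
in its block, $r$ omits $P_{p_i}$ and contains $\nu_2(A)$. Every $\nu_t(\bar a)$
begins with $(0,0)$, so $\nu_t(P)$ and $\nu_t(Q)$ are alone in their blocks.
Hence $\nu_t(A)\in r$ implies $\nu_t(B)\notin r$. For $t<T-1$ this in turn
implies $\nu_{t+1}(A)\in r$. At the end we obtain $Q_{\neg p_i}\in r$. As
$P_{\neg p_i}$ is alone in its block, $\neg p_i$ is visible.

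Make $p_i$ true iff it is visible. Then every true literal is visible. Suppose
that some clause is false. Then $r$ contains $\nu_t(P)$ and $\nu_t(Q)$ for all
valuations $\nu_t$ of this clause. It also contains the $A$-fact of the first
block. The same propagation shows that $r$ omits the $B$-fact of the last block.
This is impossible, since that block is a singleton. So $\psi$ is satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(d)]
Let $\psi$ be the pigeonhole formula with $2k+3$ pigeons and $2k+2$ holes. It
has a variable for each pair of a pigeon and a hole. Its clauses say that each
pigeon has a hole and that no two pigeons share a hole. By (c), $D_\psi$ is
certain. Each variable and each clause mentions at most two pigeons.

Let $\mu$ be a partial injection from pigeons to holes. Set the variables of the
pigeons in its domain according to $\mu$. Set each clause whose pigeons all lie
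in the domain to its first true literal. Let $S_\mu$ be the resulting set of
facts, as in Lemma~\ref{lem:setting}. The setting of a variable or clause
depends only on the values of $\mu$ on its own pigeons.

Let $\mathcal F$ be the family of $k$-sets contained in some $S_\mu$. It
contains $\emptyset$, and none of its members satisfies $q$. Take
$S\in\mathcal F$ and any block. We can choose $\mu$ with $S\subseteq S_\mu$ and
with at most $2k$ pigeons in its domain. There are enough holes to extend $\mu$
to the pigeons of the owner of the block, if it has an owner. Then $S_\mu$
contains a fact $a$ of the block, and every $k$-set included in $S\cup\{a\}$
belongs to $\mathcal F$. So no member of $\mathcal F$ can be the first one to
enter $\Delta_k(q,D_\psi)$. Hence $\cert_k(q)$ rejects $D_\psi$.
\end{proof}

\section{Undecidability and intermediate complexity}\label{sec:main}

Parts (a) and (d) of Theorem~\ref{thm:sim} give
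\begin{equation}\label{eq:finite}
\text{some }\cert_k\text{ solves }q_\M\iff I(\M)\text{ is finite}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sigma}]
The property says that there is a $k$ such that $\cert_k(q)$ is correct on all
databases. Correctness on a given database is decidable, so the property is in
$\Sigma^0_2$.

For hardness we reduce from non-totality of partial recursive functions, which
is $\Sigma^0_2$-complete~\cite{Soare}. Given an index of such a function $g$,
let $\M$ do the following for $i=0,1,\dots$ It emits $i$ and then computes
$g(i)$ on its other counters. If this computation ends, it clears those counters
and moves to $i+1$. Then $I(\M)$ is finite iff $g$ is not total,
and~\eqref{eq:finite} applies.

A computable bound on $k$ would put the property in $\Pi^0_1$, which contradicts
its $\Sigma^0_2$-hardness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halt}]
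Let $\M$ simulate the Turing machine and, if the simulation halts, emit
$0,1,2,\dots$ If it does not halt, then $\gamma$ is zero and $\cert_4$ solves
$q_\M$ by (a). If it halts, then $\M$ emits $s$ numbers within $O(s)$
transitions, and (c) is a polynomial-time reduction from unsatisfiability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ladner}]
For $I\subseteq\mathbb N$, let $U_I$ be the set of pairs $(\Gamma,1^n)$ such
that $\Gamma$ is an unsatisfiable circuit with at most $|I\cap[0,n]|$ inputs. If
$I$ is finite, then $U_I$ is in \ptime. By (b), $\certain(q_\M)$ has a
polynomial-time Turing reduction to $U_{I(\M)}$.

Let $E_0,E_1,\dots$ be an effective enumeration of the polynomially clocked
oracle machines. Assume $\ptime\neq\conp$. Then there is a total computable
function $F$ with $F(b)>b$ such that the following hold for all $e\leq b$.
\begin{enumerate}
\item[(i)] There is a CNF formula $\psi$ with $b+|\psi|<F(b)$ such that $E_e$,
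with the empty oracle and on input $(\psi,1^{b+|\psi|})$, is wrong about whether
$\psi$ is unsatisfiable.
\item[(ii)] For each $I_0\subseteq[0,b)$ there is a formula on which $E_e$ with
oracle $U_{I_0}$ is wrong about unsatisfiability, and on which it asks only
queries of length less than $F(b)$.
\end{enumerate}
Indeed, for fixed $b$, $e$ and $I_0$, each of these two procedures runs in
polynomial time, so it errs on some formula. Such formulas are found by
exhaustive search, and $F(b)$ is then chosen large enough.

Fix a counter program for $F$, and let $G(b)$ be $F(b)$ plus the running time of
this program on $b$. Put
\[
b_0=0,\qquad b_{j+1}=G(b_j),\qquad I=\bigcup_{j\text{ even}}[b_j,b_{j+1}).
\]
A counter machine can decide whether $i\in I$ in time polynomial in $i$. It
computes $b_1,b_2,\dots$ until one of them exceeds $i$. It abandons any
computation of $F$ that takes more than $i$ transitions, since the next $b_j$
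then exceeds $i$. So there is a machine $\M$ with $I(\M)=I$ that emits each
$i\in I$ within a number of transitions polynomial in $i$.

Suppose that $\certain(q_\M)$ is in \ptime. By (c), some $E_e$ with the empty
oracle correctly decides unsatisfiability on all inputs $(\psi,1^n)$ such that
$\psi$ has at most $|I\cap[0,n]|$ variables. Take an even $j$ with
$b=b_j\geq e$. Let $\psi$ be given by (i), and let $n=b+|\psi|$. Then
$[b,n]\subseteq I$, so $E_e$ is correct on $(\psi,1^n)$. This contradicts (i).

Suppose that $\certain(q_\M)$ is \conp-hard. Then some $E_e$ decides
unsatisfiability with oracle $U_I$. Take an odd $j$ with $b=b_j\geq e$, and let
$I_0=I\cap[0,b)$. The set $I$ is disjoint from $[b,F(b))$. So $U_I$ and
$U_{I_0}$ agree on all queries of length less than $F(b)$. This contradicts
(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lfp}]
Let $\M$ emit exactly the numbers $2,4,8,\dots$ By~\eqref{eq:finite}, no
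$\cert_k$ solves $q_\M$. We express criterion~\eqref{eq:criterion} using two
classical facts~\cite{Libkin}. On finite structures, inflationary and least
fixpoint logic have the same expressive power. On a linear order, they define
all polynomial-time relations.

The steps of a database are first-order definable, and so is a cleaning pass.
The set of blocks deleted by cleaning is therefore an inflationary fixpoint. A
part is named by two elements, which we quantify existentially. The memory and
the critical blocks of that part are definable. The sequence
$\num0,\num1,\dots$, cut before its first undefined or repeated term, carries a
definable linear order. If $0=1$, we use the one-element sequence $0$ instead.

By Lemma~\ref{lem:critical}, the critical blocks have distinct labels, and these
are at positions $2^j$ of this order, with $j\geq1$. Let a position $p$ code the
following choice: in the block with label $\num{2^j}$, take the $A$-fact iff
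bit $j-1$ of $p$ is $1$. This choice is definable from $p$. Every choice has a
code, because all positions below the largest critical label exist. Forced and
dead facts are defined by a fixpoint with parameter $p$. So the input is certain
iff it has a part in which every position codes a choice with a conflict, and
this is a sentence of fixpoint logic.
\end{proof}

\section{Conclusion}

The queries solved by the greedy fixpoint algorithm have no effective
characterization, and definability in least fixpoint logic does not characterize
them either. Both statements hold for four atoms over a single relation. Assuming
$\ptime\neq\conp$, the dichotomy and the decidability of tractability, which
hold for two atoms, also fail for four.

Queries with three atoms are now the only case left in the classification by
number of atoms. Our construction does not reach them. It uses two atoms to pass
a choice along a wire, and two more to keep the memory independent of the
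repair. It also needs an arity that grows with the machine. Some parameter has
to grow for undecidability to hold, since bounding both the arity and the number
of atoms leaves finitely many queries.

Finally, our results do not settle the conjecture of~\cite{PSS} that
$\certain(q)$ is first-order definable exactly when a bounded number of
iterations of the fixpoint algorithm computes it.

\end{document}
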